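# The Limits of Segmented Signature Features for Linear Controlled Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

A path can be summarised by its level-$N$ signatures over $m$ subintervals. The trade-off between $N$ and $m$ has been studied through error bounds for the Euler scheme for linear controlled differential equations. We ask how much better an arbitrary function of the same features can do in the worst case. Throughout we use $\ell^1$ norms, paths in dimension at least two, and equations of unrestricted state dimension.

For every $p\ge1$ and $N\ge\lfloor p\rfloor$, on the unit ball of the $1/p$-Hölder rough path norm, the optimal error over vector fields of norm at most $r$ is

$$\frac{e^{r^p}\,r^{N+1}}{m^{(N+1)/p-1}\,\big((N+1)/p\big)!},$$

up to multiplying $r$ by constants that depend only on $p$. The lower bound comes from one sequence of planar Lissajous curves, which works for all $p$ at once. For $p=1$ we show that no method needs fewer than $\frac12-o(1)$ times the number of features prescribed by the Euler bound, as the tolerance tends to zero or $r$ tends to infinity. For time-augmented paths, the factor two in the number of subintervals is attained in the limit of large $N$ and small slope.

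## 1 Introduction

The truncated signatures of a path over the intervals of a partition form a standard feature set for streamed data. Its size is linear in the number $m$ of intervals and exponential in the truncation level $N$. To choose these parameters well, one needs to know how much the features say about the path.

The dissertation [Can24] measures this by the worst-case error with which the *best possible function* of the features predicts the solution of a linear controlled differential equation (CDE). It bounds this error from above by analysing one particular function, the step-$N$ Euler scheme, and compares feature sets using that bound. Ferrucci, Perrée and Lyons [FPL26] optimise the bound asymptotically and extend it to paths of finite $p$-variation.

For $p=1$, they also show that the bound is sharp for the Euler scheme. Their example is a straight line driving a scalar equation, whose solution can be computed exactly from the first level of the signature. It therefore leaves open whether the factorial in the bound reflects the features or only the scheme. If a nonlinear read-out could replace $(N+1)!$ by a much larger quantity, the trade-off would change.

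We show that it cannot. For every $p\ge1$ we determine the optimal error on $1/p$-Hölder balls, uniformly in $N\ge\lfloor p\rfloor$, $m$ and the norm $r$ of the vector field, up to a constant factor in $r$ (Theorem 4.1). For $p=1$ we bound the possible gain explicitly: up to a prefactor, it is at most that of doubling $m$ (Theorem 5.1). For time-augmented paths of small slope, we show that nearly this gain is available (Theorem 5.4).

A lower bound requires small paths whose signatures agree exactly up to level $N$ and differ substantially at level $N+1$. Several earlier constructions are relevant.

- Iterated commutators give lattice loops with trivial level-$N$ signature. Those of [Elk16] have length of order $N^{1.44\ldots}$, whereas we need order $N$.
- Resonant sinusoids are a standard way to generate a prescribed Lie bracket in control theory [MS93; Liu97; GK14]. Our curves are of this type. Our contribution is to show that suitable frequencies make them extremal for Lyons' factorial estimate, for every $p$. For pure rough paths, where $p$ is an integer, the factorial rate is studied in [BGS20], without the requirement that lower levels vanish.
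- Uhrig's decoupling sequence from quantum control [Uhr07] satisfies an identity, proved by Yang and Liu [YL08], which amounts to the equality of two truncated signatures. We use it for the explicit constant at $p=1$.

For point observations of the path, which correspond to $N=1$, minimax bounds are given in [GRZ26].

Section 2 contains background material. In Section 3 we construct the extremal paths. Section 4 treats general $p$, Section 5 treats $p=1$, and Section 6 records what remains open.

## 2 Path signatures and linear CDEs

We fix $d\ge2$ and give $\mathbb R^d$, its tensor powers and all state spaces their $\ell^1$ norms. Paths are continuous, of bounded variation, and defined on $[0,1]$ unless stated otherwise. We write $u!=\Gamma(u+1)$, and always

$$n=N+1\ge2.$$

For $u,v,y\ge0$ we have

$$y^u\le e^y\,u!,\qquad (u+v)!\ge u!\,v!. \tag{1}$$

The first inequality follows from $u!\ge\int_y^\infty t^ue^{-t}dt$, and the second from the log-convexity of $\Gamma$.

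### 2.1 Signatures

Level $k$ of the signature is

$$S^k(X)_{s,t}=\int_{s<t_1<\dots<t_k<t}dX_{t_1}\otimes\dots\otimes dX_{t_k}.$$

We write $S^{(N)}$ for the truncation at level $N$ and $S^w$ for the coordinate indexed by a word $w$. Subscripts are omitted when the interval is the whole domain. Chen's identity states that $S_{s,t}\otimes S_{t,u}=S_{s,u}$, and reversing a path inverts its signature [LCL07].

**Definition 2.1** (Hölder ball)**.** For $p\ge1$, let

$$[X]_p=\max_{1\le k\le\lfloor p\rfloor}\ \sup_{s<t}\frac{\|S^k(X)_{s,t}\|^{1/k}}{(t-s)^{1/p}},\qquad \mathcal K_p=\{X:[X]_p\le1\}.$$

In particular, $\mathcal K_1$ is the set of 1-Lipschitz paths.

**Theorem 2.2** (Factorial estimate [Lyo98, Theorem 2.2.1])**.** *There is a constant $K$, depending only on $p$, such that for all $k\ge1$ and $s<t$,*

$$\|S^k(X)_{s,t}\|\le\frac{(K[X]_p)^k\,(t-s)^{k/p}}{(k/p)!}.$$

**Lemma 2.3** (Concatenating loops)**.** *Suppose $[0,1]$ is divided into finitely many intervals, and that on each of them $X$ has $S^{(\lfloor p\rfloor)}=1$ and $[X]_p\le\frac12$. Then $X\in\mathcal K_p$.*

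*Proof.* Let $s<t$ lie in different intervals. Up to level $\lfloor p\rfloor$, the complete intervals between them contribute nothing to Chen's identity, so only two factors remain. Hence $\|S^k(X)_{s,t}\|\le(k+1)2^{-k}(t-s)^{k/p}\le(t-s)^{k/p}$ for $k\le\lfloor p\rfloor$. □

### 2.2 The expressivity of a feature set

Let $A$ be a linear map from $\mathbb R^d$ to square matrices of any size, with operator norm $\|A\|=\max_i\|A(e_i)\|$. The linear CDE $dY_t=A(dX_t)Y_t$, $Y_0=y_0$, has solution $Y_1=\Phi_A(X)y_0$, where

$$\Phi_A(X)=\sum_{k\ge0}A^{\otimes k}S^k(X),\qquad \|A^{\otimes k}x\|\le\|A\|^k\|x\|. \tag{2}$$

Here $A^{\otimes k}(x_1\otimes\dots\otimes x_k)=A(x_k)\cdots A(x_1)$. In our examples, $A(e_i)=0$ for $i>2$.

Let $\mathrm{Feat}(X)$ be the list of level-$N$ signatures of $X$ over the uniform partition of $[0,1]$ into $m$ intervals. It carries the same information as the corresponding log signatures, or as a hierarchical feature set with this finest partition.

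**Definition 2.4** (Optimal error, after [Can24, Equation (15)])**.** For a class $\mathcal K$ of paths, let

$$E(\mathcal K;N,m,r)=\sup_{\|A\|\le r,\ \|y_0\|\le1}\ \inf_g\ \sup_{X\in\mathcal K}\big\|\Phi_A(X)y_0-g(\mathrm{Feat}(X))\big\|,$$

where the infimum is over all functions $g$.

Paths of size $L$ are covered by replacing $r$ with $rL$. We use the following standard fact from information-based complexity [TWW88].

**Lemma 2.5.** *Let $\delta$ be the supremum of $\|\Phi_A(X)-\Phi_A(X')\|$ over $\|A\|\le r$ and over $X,X'\in\mathcal K$ with equal features. Then $\delta/2\le E(\mathcal K;N,m,r)\le\delta$.*

*Proof.* Any $g$ returns the same value for $X$ and $X'$, which gives the lower bound. For the upper bound, let $g$ solve the CDE along any path in $\mathcal K$ with the given features. □

We will compare $E$ with

$$B_p(N,m,r)=\frac{e^{r^p}\,r^n}{m^{n/p-1}\,(n/p)!}.$$

By the multinomial theorem, the error bound of [Can24, Proposition 5.8] for the Euler scheme equals $e^r-\big(\sum_{k\le N}(r/m)^k/k!\big)^m$. Its proof uses only that each subpath has length at most $1/m$. Since $x^m-y^m\le m(x-y)x^{m-1}$ for $0\le y\le x$, it gives

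$$E(\mathcal K_1;N,m,r)\le B_1(N,m,r). \tag{3}$$

The bound appears in this form, for Euclidean norms, in [FPL26, Theorem 1.3].

## 3 Paths with vanishing truncated signature

### 3.1 Pencils of paths

The condition $S^{(N)}=1$ consists of exponentially many equations. The next lemma solves all of them by counting the zeros of a polynomial.

**Lemma 3.1.** *Let $G$ be a path in $\mathbb C^d$ and put $\gamma^\psi=\operatorname{Re}(e^{i\psi}G)$. Suppose that $S(\gamma^\psi)=1$ for $\psi=j\pi/n$, $j=0,\dots,n-1$. Then for every $\psi$,*

$$S^{(N)}(\gamma^\psi)=1,\qquad S^n(\gamma^\psi)=2^{1-n}\,i\,\sin(n\psi)\,S^n(G).$$

*Proof.* Each coordinate of $S^k(\gamma^\psi)$ is a homogeneous polynomial of degree $k$ in $(\cos\psi,\sin\psi)$. For $k\ge1$ it vanishes on $n$ distinct lines through the origin, so it is zero if $k<n$.

If $k=n$, it is a multiple of the product of the $n$ corresponding linear forms, and so is $\sin n\psi$. Hence $S^n(\gamma^\psi)=\sin(n\psi)Z$ for a fixed tensor $Z$. Since $\gamma^\psi=\frac12(e^{i\psi}G+e^{-i\psi}\bar G)$, comparing coefficients of $e^{in\psi}$ gives $2^{-n}S^n(G)=Z/(2i)$. □

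**Remark 3.2.** *We will check the hypothesis by symmetry. If $\dot\gamma$ is $2\pi$-periodic, then the signatures of $\gamma$ over different full periods are conjugate. If also $\gamma(\theta_0+u)=\gamma(\theta_0-u)$ for all $u$, then $\gamma$ retraces itself on $[\theta_0-\pi,\theta_0+\pi]$. Its signature over every full period is then 1.*

### 3.2 Lissajous curves

**Proposition 3.3.** *Let $a,b\ge1$ be coprime with $a+b=n$, and let*

$$\gamma(\theta)=\Big(\cos\big(a\theta+\tfrac\pi{2n}\big),\ \cos\big(b\theta-\tfrac\pi{2n}\big)\Big),\qquad 0\le\theta\le2\pi.$$

*Then $S^{(N)}(\gamma)=1$, and there is a word $w$ of length $n$ with*

$$|S^w(\gamma)|=\frac{4\pi\,a^b\,b^a}{2^n\,(n-1)!}. \tag{4}$$

*Proof.* Take $G(\theta)=(e^{ia\theta},e^{-ib\theta})$, so that $\gamma^\psi=(\cos(a\theta+\psi),\cos(b\theta-\psi))$ and $\gamma=\gamma^{\pi/2n}$.

Let $\psi=j\pi/n$. Since $a$ is coprime to $n$, there is an integer $l$ with $al+j\equiv0\pmod n$. Then also $bl-j\equiv0\pmod n$. At $\theta_0=l\pi/n$ both cosines have argument in $\pi\mathbb Z$, so $\gamma^\psi$ is even about $\theta_0$. By Remark 3.2 and Lemma 3.1, $S^{(N)}(\gamma)=1$ and $|S^w(\gamma)|=2^{1-n}|S^w(G)|$ for all words $w$ of length $n$.

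For $0\le k\le n$, let $s_k\in\{0,\dots,n-1\}$ be the residue of $ka$ modulo $n$. Then $s_0=s_n=0$, and $s_1,\dots,s_{n-1}$ is a permutation of $1,\dots,n-1$. Each increment $\nu_k=s_k-s_{k-1}$ is $a$ or $-b$. Put $w_k=1$ in the first case and $w_k=2$ in the second. The increments sum to zero, so $a$ occurs $b$ times and $-b$ occurs $a$ times.

Since $s_0,\dots,s_{n-1}$ are distinct, induction on $k<n$ gives

$$S^{w_1\cdots w_k}(G)_{0,\theta}=\frac{\nu_1\cdots\nu_k}{s_1\cdots s_k}\,e^{is_k\theta}+\sum_{j=1}^kc_{j,k}\,e^{i(s_k-s_j)\theta}$$

for some constants $c_{j,k}$. Take $k=n-1$, multiply by $i\nu_ne^{i\nu_n\theta}$ and integrate over $[0,2\pi]$. The terms of the sum acquire the nonzero frequencies $-s_j$ and integrate to zero. Therefore $|S^w(G)|=2\pi a^bb^a/(n-1)!$. □

We now choose the frequencies so that $a/b$ stays away from rationals of small height. The low levels of the signature then remain bounded along the whole curve, although its length is of order $n$.

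**Theorem 3.4** (Extremal loops)**.** *There are smooth closed curves $\gamma_n:[0,1]\to\mathbb R^2$ and words $w(n)$ of length $n$, for $n\ge2$, such that $S^{(n-1)}(\gamma_n)=1$ and the following holds. For every $p\ge1$ there is $c_p>0$ with*

$$|S^{w(n)}(\gamma_n)|\ge\frac{(c_p[\gamma_n]_p)^n}{(n/p)!}\qquad\text{for all }n>p.$$

*Proof.* Let $\xi=\sqrt2-1$. Choose $a_n\in\{1,\dots,n-1\}$ coprime to $n$ and as close as possible to $\xi n$, and put $b_n=n-a_n$.

By inclusion–exclusion, an interval of length $\varepsilon n$ contains at least $\varepsilon\varphi(n)-2^{\omega(n)}$ integers coprime to $n$. Here $\varphi$ is Euler's function and $\omega$ counts distinct prime factors. This number is positive for large $n$, so $a_n/n\to\xi$.

Let $\gamma$ and $w(n)$ be given by Proposition 3.3, and put $\gamma_n(t)=\gamma(2\pi t)$. For large $n$ we have $a_n,b_n\ge n/3$, so (4) is at least $6^{-n}$. As (4) never vanishes, there is an absolute constant $c>0$ with

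$$|S^{w(n)}(\gamma_n)|\ge c^n\qquad\text{for all }n\ge2. \tag{5}$$

Next we bound $[\gamma_n]_p$. Below, $C$ denotes constants depending only on $p$. For integers $(j,l)\ne(0,0)$, the ratio $(ja_n+lb_n)/n$ has a nonzero limit, because $\xi$ is irrational. So there is $\delta>0$, depending only on $p$, such that every nonzero number $ja_n+lb_n$ with $|j|+|l|\le p$ has modulus at least $\delta n$.

We claim that for $k\le\lfloor p\rfloor$, the function $\theta\mapsto S^k(\gamma)_{0,\theta}$ is a trigonometric polynomial with frequencies $ja_n+lb_n$, $|j|+|l|\le k$, whose coefficients have total norm at most $C$. This is clear for $k=0$.

If it holds for $k-1$, then the derivative $S^{k-1}(\gamma)_{0,\theta}\otimes\dot\gamma(\theta)$ has the required frequencies, and its coefficients have total norm at most $Cn$. Its constant term is zero, because its integral over a period is $S^k(\gamma)=0$. Integration divides each remaining coefficient by at least $\delta n$. This proves the claim.

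By Chen's identity, $\|S^k(\gamma)_{\theta,\theta'}\|\le C$ for all $\theta<\theta'$ and $k\le\lfloor p\rfloor$. Also $\|\dot\gamma\|\le n$. Hence

$$\|S^k(\gamma)_{\theta,\theta'}\|^{1/k}\le C\min\{1,\,n(\theta'-\theta)\}\le C\big(n(\theta'-\theta)\big)^{1/p},$$

so $[\gamma_n]_p\le Cn^{1/p}$. By (1), $n^{n/p}\le(ep)^{n/p}(n/p)!$. Therefore $[\gamma_n]_p^n/(n/p)!\le C^n$, and the result follows from (5). □

Thus knowing that all lower levels vanish improves Theorem 2.2 by at most a change in the constant $K$.

### 3.3 Uhrig's paths

For $p=1$, a different pencil gives a good explicit constant. Define $f$ on $[0,1]$ by

$$f(t)=\operatorname{sgn}(\sin n\theta),\qquad t=\tfrac12(1-\cos\theta),\quad 0\le\theta\le\pi.$$

Its sign changes are the pulse times of [Uhr07]. Let $f_m(t)=f(mt\bmod1)$. The next proposition restates the identity of Yang and Liu. We include a short proof from Lemma 3.1.

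**Proposition 3.5** ([YL08])**.** *The two paths $t\mapsto\big(t,\pm\int_0^tf_m\big)$ have the same features.*

*Proof.* By scaling we may take $m=1$. Call the paths $X^\pm$, and consider the pencil

$$\dot\gamma^\psi(u)=\tfrac12\sin(u+\psi)\,\big(e_1+\operatorname{sgn}(\cos nu)\,e_2\big).$$

For $\psi=j\pi/n$, this derivative is odd about $u=-\psi$. By Remark 3.2 and Lemma 3.1, every member of the pencil has $S^{(N)}=1$ over every full period.

Take $\psi=\pi/2n$ and $\theta=u+\psi\in[-\pi,\pi]$, so that $\cos nu=\sin n\theta$. The resulting loop is the reversal of $X^-$ followed by $X^+$. Hence $S^{(N)}(X^-)=S^{(N)}(X^+)$. □

The following computation is a version of the Bessel function description of the filter in [Uhr07].

**Lemma 3.6.** *For $0<\lambda\le2r$,*

$$\int_0^1f_m(t)e^{-\lambda t}\,dt\ge\frac{e^{-r/m}}{1+2r}\cdot\frac1{N!}\Big(\frac\lambda{4m}\Big)^N.$$

*Proof.* Put $z=\lambda/2m$, and let $I_j$ be the modified Bessel function, which satisfies $I_j(z)\ge(z/2)^j/j!$. Integration by parts gives

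$$\int_0^\pi e^{z\cos\theta}\sin\theta\,\sin j\theta\,d\theta=\frac{\pi j}{z}I_j(z).$$

Using the $L^2$ expansion $\operatorname{sgn}(\sin n\theta)=\frac4\pi\sum_{l\text{ odd}}l^{-1}\sin(ln\theta)$, we obtain

$$\int_0^1f(t)e^{-2zt}dt=e^{-z}\,\frac{2n}z\sum_{l\text{ odd}}I_{ln}(z)\ge e^{-r/m}\,\frac{(z/2)^N}{N!}.$$

The integral in the statement is this one multiplied by

$$\frac1m\sum_{j=0}^{m-1}e^{-\lambda j/m}\ge\int_0^1e^{-2rt}dt\ge\frac1{1+2r}.\qquad\square$$

## 4 The optimal error on Hölder balls

**Theorem 4.1.** *For every $p\ge1$ there are constants $c,C>0$, depending only on $p$, such that for all $N\ge\lfloor p\rfloor$, $m\ge1$ and $r>0$,*

$$B_p(N,m,cr)\le E(\mathcal K_p;N,m,r)\le B_p(N,m,Cr).$$

*The lower bound uses an equation of state dimension $2N+4$. It remains true if the uniform partition is replaced by any fixed partition into $m$ intervals.*

The upper bound is a routine consequence of Theorem 2.2. An estimate for the Euler scheme itself is given in [FPL26, Theorem 2.8].

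*Proof of the upper bound.* Let $F(x)=\sum_{k\ge0}x^k/(k/p)!$. By (1),

$$F(x)\le2e^{(2x)^p},\qquad\sum_{k\ge n}\frac{x^k}{(k/p)!}\le\frac{x^nF(x)}{(n/p)!}.$$

Let $X,X'\in\mathcal K_p$ have equal features. By (2) and Theorem 2.2, their solution operators over any interval have norm at most $F(Kr)$. Over an interval of the partition, these operators differ by at most $2F(Kr)(Krm^{-1/p})^n/(n/p)!$.

Replace $X$ by $X'$ on one interval at a time, from left to right. This gives

$$\|\Phi_A(X)-\Phi_A(X')\|\le2m\,F(Kr)^3\,\frac{(Krm^{-1/p})^n}{(n/p)!}\le B_p(N,m,6Kr).$$

Now apply Lemma 2.5. □

*Proof of the lower bound.* We use the first half of the time interval to make the solution large, and the second half to insert loops which the features cannot see.

*Step 1: an expanding loop.* Fix an odd integer $q>p$. By Chow's theorem [FV10, Theorem 7.28], every Lie polynomial of degree at most $q$ is the level-$q$ log signature of a piecewise linear path. So there is such a path $V$ with $S^{(q)}(V)=1+\operatorname{ad}_{e_1}^{q-1}e_2$, where $\operatorname{ad}_xy=[x,y]$. Put

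$$H(e_1)=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad H(e_2)=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Then $\|H\|=1$ and $\Phi_H(zV)=I+2^{q-1}z^qH(e_2)+O(z^{q+1})$. For small $z>0$, this matrix has a real eigenvalue greater than 1. After rescaling $V$, we therefore have

$$\Phi_H(V)v=e^\eta v,\qquad\|v\|=1,\quad\eta>0.$$

These choices depend only on $p$.

*Step 2: the two paths.* Put $c_1=\frac12(4[V]_p)^{-p}$ and $J=\lfloor c_1r^p\rfloor$. Let $X'$ run through $J$ copies of $\frac2rV$ on equal subintervals of $[0,\frac12]$, and then stay constant. If $J=0$, it is constant throughout. Each copy has Hölder constant $\frac2r(2J)^{1/p}[V]_p\le\frac12$.

Divide $[\frac12,1]$ into $2m$ equal cells. At least $m$ of them have no partition point in their interior. Obtain $X$ from $X'$ by running through $\lambda\gamma_n$ on each of $m$ such cells, where

$$\lambda=\frac1{2(4m)^{1/p}[\gamma_n]_p}.$$

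By Lemma 2.3, both paths lie in $\mathcal K_p$. By Chen's identity they have the same features, and $S^n(X)-S^n(X')=m\lambda^nS^n(\gamma_n)$. With $w=w(n)$, Theorem 3.4 gives

$$|S^w(X)-S^w(X')|\ge\frac{(c_p/8)^n}{m^{n/p-1}\,(n/p)!}. \tag{6}$$

*Step 3: the equation.* Let $u_0,\dots,u_n$ be the standard basis of $\mathbb R^{n+1}$. Define $D(e_i)u_{k-1}=u_k$ if $w_k=i$, and let $D(e_i)$ send all other basis vectors to zero. Then $\|D\|=1$. Fix $\varepsilon\in(0,\frac12]$ with $(K\varepsilon)^p\le\eta c_1/2$, and take

$$A=\tfrac r2\,H\otimes I+\varepsilon r\,I\otimes D,\qquad y_0=v\otimes u_0.$$

Then $\|A\|\le r$ and $\|y_0\|=1$. By the product rule,

$$\Phi_A(X)y_0=\Phi_{rH/2}(X)v\ \otimes\ \sum_{k=0}^n(\varepsilon r)^kS^{w_1\cdots w_k}(X)\,u_k,$$

and likewise for $X'$.

Put $\sigma=(\varepsilon r)^nS^w(X)$ and $\sigma'=(\varepsilon r)^nS^w(X')$. The linear map $I\otimes(u_n^*-\sigma u_0^*)$ sends $\Phi_A(X)y_0$ to zero, and sends $\Phi_A(X')y_0$ to $(\sigma'-\sigma)e^{\eta J}v$. By Theorem 2.2 and (1), its norm is

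$$\max\{1,|\sigma|\}\le e^{(K\varepsilon r)^p}\le e^{\eta c_1r^p/2}.$$

Since $J\ge c_1r^p-1$, Lemma 2.5 and (6) give

$$E(\mathcal K_p;N,m,r)\ge\frac{e^{-\eta}}2\,e^{\eta c_1r^p/2}\,\frac{(\varepsilon c_pr/8)^n}{m^{n/p-1}\,(n/p)!}.$$

This is at least $B_p(N,m,cr)$ for a sufficiently small $c$ depending only on $p$. □

**Remark 4.2.** *The same obstruction arises for pieces of equal $p$-variation, as proposed in [Can24]. Take $m$ consecutive copies of $\gamma_n/(2m^{1/p}[\gamma_n]_p)$, and the reversal of this path. Both lie in $\mathcal K_p$, the uniform partition splits each into congruent pieces, and their features agree. Taking $A=rD$ gives the lower bound of Theorem 4.1 without its exponential factor.*

## 5 Bounded variation paths

### 5.1 An explicit lower bound

Note that $B_1(N,2m,r)=2^{-N}B_1(N,m,r)$.

**Theorem 5.1.** *For all $N,m\ge1$ and $r>0$,*

$$\frac{2e^{-r/m}}{e\,(1+2r)}\,B_1(N,2m,r)\le E(\mathcal K_1;N,m,r)\le B_1(N,m,r).$$

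*The lower bound uses two monotone planar paths of unit speed and an equation of state dimension 2.*

*Proof.* The upper bound is (3). For the lower bound, define

$$\dot X^\pm=\tfrac12(1\pm f_m)\,e_1+\tfrac12(1\mp f_m)\,e_2.$$

These paths are monotone and have unit speed. They are the images of the paths of Proposition 3.5 under one linear map, so their features agree. Take $y_0=(1,0)$ and

$$A(e_1)=r\begin{pmatrix}\frac2n-1&0\\ \frac2n&1\end{pmatrix},\qquad A(e_2)=r\begin{pmatrix}\frac2n-1&0\\-\frac2n&1\end{pmatrix},$$

so that $\|A\|=r$. The second coordinates of the two solutions at time 1 are

$$\pm\frac{2r}n\,e^r\int_0^1f_m(t)\,e^{-2r(1-1/n)t}\,dt.$$

Apply Lemma 3.6, the inequality $(1-1/n)^{n-1}\ge1/e$, and Lemma 2.5. □

**Remark 5.2.** *These paths satisfy $\|X_t^\pm-X_s^\pm\|=|t-s|$. Their splits by equal time, equal length and equal $p$-variation of the increments therefore coincide. In particular, both bounds apply to the quantity (15) of [Can24] for the equal 1-variation split, with $\|y_0\|\le1$ and with $r$ replaced by $rL$.*

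### 5.2 The size of the feature set

Stored as log signatures, the features have dimension $m\mathcal N_N^d$, where $\mathcal N_N^d\sim d^{N+1}/((d-1)N)$ as $N\to\infty$ [Can24, Proposition 3.29]. Let $M(\varepsilon,r)$ be the least such dimension for which $E(\mathcal K_1;N,m,r)\le\varepsilon$. Let $M^{\mathrm{Euler}}(\varepsilon,r)$ be the least for which $B_1(N,m,r)\le\varepsilon$. A continuous relaxation of the second problem is solved asymptotically in [FPL26].

**Corollary 5.3.** *Fix $d$. As $\varepsilon\to0$ with $r$ fixed, or as $r\to\infty$ with $\varepsilon$ fixed,*

$$\big(\tfrac12-o(1)\big)\,M^{\mathrm{Euler}}(\varepsilon,r)\le M(\varepsilon,r)\le M^{\mathrm{Euler}}(\varepsilon,r).$$

*Proof.* The upper bound follows from (3). Let $\Lambda=r+\log(1/\varepsilon)$, which tends to infinity. Taking $N=\lceil\sqrt\Lambda\rceil$ shows that $\log M^{\mathrm{Euler}}=O(\sqrt\Lambda)$. So if $(N,m)$ attains $M$, then $N$ and $\log m$ are both $O(\sqrt\Lambda)$.

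Put $\bar m=\max\{m,2\}$. By Chen's identity, $(N,\bar m)$ also has error at most $\varepsilon$. Taking logarithms in Theorem 5.1 gives

$$N\log(2\bar m)\ge\Lambda-r/2-O(\sqrt\Lambda\log\Lambda)\ge\Lambda/3$$

for large $\Lambda$. Both factors on the left are $O(\sqrt\Lambda)$, so both have exact order $\sqrt\Lambda$. In particular, $m=\bar m\to\infty$ and $r/m\to0$.

The prefactor $\tau=2e^{-r/m}/(e(1+2r))$ therefore satisfies $\tau^{1/N}\to1$. Put $m'=\lceil2m\tau^{-1/N}\rceil=(2+o(1))m$. Then

$$B_1(N,m',r)\le\tau B_1(N,2m,r)\le\varepsilon,$$

so $M^{\mathrm{Euler}}\le(2+o(1))M$. □

### 5.3 Time-augmented paths

We now give a class of paths on which a gain of nearly $2^{-N}$ is available, for arbitrary vector fields. For $\beta>0$, let $\mathcal T_\beta$ be the set of paths $X_t=te_1+x_t$, where $x$ is $\beta$-Lipschitz and takes values in the span of $e_2,\dots,e_d$.

**Theorem 5.4.** *Put $\kappa=\exp(2\beta^{2/3})$. For all $N,m\ge1$ and $r>0$,*

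$$\frac{\beta n\,e^{-r/m}}{1+2r}\,B_1(N,2m,r)\le E(\mathcal T_\beta;N,m,r)\le2n^{1/4}\,B_1(N,2m,\kappa r).$$

*In particular, for fixed $m$ and $r$, all limit points of $\big(E(\mathcal T_\beta;N,m,r)/B_1(N,m,r)\big)^{1/N}$ as $N\to\infty$ lie in $[\frac12,\frac\kappa2]$.*

The time coordinate lets the features integrate polynomials over simplices, so we need to know how well a monomial is approximated by polynomials of lower degree. Such problems are studied in [Xu05]. The next lemma uses the classical relation between orthogonal polynomials on the simplex and Laguerre polynomials [DX14].

Give $\triangle_k=\{0<t_1<\dots<t_k<1\}$ Lebesgue measure, and write $\sigma=(t_1,t_2-t_1,\dots,1-t_k)$.

**Lemma 5.5.** *Let $\alpha=(\alpha_0,\dots,\alpha_k)$ be a multi-index of degree $h$. Write $\sigma^\alpha/\alpha!=\sum_{j=0}^hR_j$, where $R_j$ has degree at most $j$ and is orthogonal in $L^2(\triangle_k)$ to all polynomials of degree less than $j$. Then*

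$$\sum_{j=0}^h(h-j)!\,(h+j+k)!\,\|R_j\|_{L^2}^2=1.$$

*Proof.* Work in $L^2(\mathbb R_+^{k+1},e^{-\sum s_i}ds)$. The component of $s^\alpha/\alpha!$ orthogonal to all polynomials of degree less than $h$ is, up to sign, the product $\prod_iL_{\alpha_i}(s_i)$ of Laguerre polynomials. It has norm 1.

We compute this component a second time in the coordinates $s=\rho\sigma$, where the measure is $\rho^ke^{-\rho}d\rho\,dt$. Let $\ell_j$ be the monic orthogonal polynomial of degree $h-j$ for the weight $\rho^{2j+k}e^{-\rho}$. Its squared norm is $(h-j)!(h+j+k)!$.

The functions $\ell_j(\rho)\rho^jR_j(\sigma)$ are mutually orthogonal polynomials in $s$. Their sum differs from $s^\alpha/\alpha!$ by a polynomial of degree less than $h$. Each is orthogonal to every homogeneous polynomial of degree $u<h$: the $t$-integral vanishes if $u<j$, and the $\rho$-integral vanishes if $u\ge j$. So their sum is the required component, and the result follows by taking norms. □

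*Proof of Theorem 5.4.* For the lower bound, use the paths $\big(t,\pm\beta\int_0^tf_m\big)$ with $y_0=(1,0)$ and

$$A(e_1)=r\begin{pmatrix}-1&0\\0&1\end{pmatrix},\qquad A(e_2)=r\begin{pmatrix}0&0\\1&0\end{pmatrix}.$$

The second coordinates of the solutions are $\pm\beta re^r\int_0^1f_m(t)e^{-2rt}dt$. Apply Proposition 3.5 and Lemmas 3.6 and 2.5.

For the upper bound, we first show that if $X,X'\in\mathcal T_\beta$ have $S^{(N)}(X)=S^{(N)}(X')$, then

$$\|S^{n+l}(X)-S^{n+l}(X')\|\le\frac{2\kappa^{n+l}}{l!\,\sqrt{(2n)!}}\qquad\text{for all }l\ge0. \tag{7}$$

Put $\nu=n+l$, and group the words of length $\nu$ by the positions of their letters other than 1. If there are $k$ such letters, there are $\binom\nu k$ groups. The group with $k=0$ is the same for both paths. For $k\ge1$, each group forms a tensor

$$\int_{\triangle_k}\frac{\sigma^\alpha}{\alpha!}\ \dot x_{t_1}\otimes\dots\otimes\dot x_{t_k}\,dt,\qquad|\alpha|=\nu-k.$$

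By the same formula at lower levels, the integral of any polynomial of degree less than $n-k$ against $\dot x^{\otimes k}$ is the same for both paths. In the difference of the two tensors we may therefore replace $\sigma^\alpha/\alpha!$ by $R=\sum_{j\ge n-k}R_j$. The difference has norm at most $2\beta^k\|R\|_{L^1}$. We claim that

$$\|R\|_{L^1}\le\frac1{l!\,\sqrt{(2n)!}}\Big(\frac{(2\nu)^k}{k!}\Big)^{1/2}. \tag{8}$$

Suppose first that $k\le n$. The weights in Lemma 5.5 increase with $j$, so

$$\|R\|_{L^2}^2\le\frac1{l!\,(2n+l-k)!}\le\frac{(2\nu)^k}{(l!)^2\,(2n)!}.$$

As $\triangle_k$ has volume $1/k!$, the Cauchy–Schwarz inequality gives (8).

If $k>n$, then $R=\sigma^\alpha/\alpha!$, and

$$\|R\|_{L^1}=\frac1{\nu!}\le\frac1{l!\,n!}\le\frac{2^n}{l!\,\sqrt{(2n)!}}.$$

In this case (8) follows from $4^n\le2^{2k-1}\le(2k)^k/k!\le(2\nu)^k/k!$.

Put $z=2^{1/3}\beta^{2/3}\nu$. Since $\binom\nu k\le\nu^k/k!$,

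$$\sum_k\binom\nu k\beta^k\Big(\frac{(2\nu)^k}{k!}\Big)^{1/2}\le\sum_k\Big(\frac{z^k}{k!}\Big)^{3/2}\le e^{3z/2}\le\kappa^\nu.$$

This proves (7).

Now let $X,X'\in\mathcal T_\beta$ have equal features. Each of their $m$ pieces is a path in $\mathcal T_\beta$ scaled by $1/m$. By (2) and (7), the solution operators over each piece differ by at most $2e^{\kappa r/m}(\kappa r/m)^n/\sqrt{(2n)!}$. Each of these operators has norm at most $e^{\kappa r/m}$, because $1+\beta\le\kappa$. Telescoping gives

$$\|\Phi_A(X)-\Phi_A(X')\|\le\frac{2e^{\kappa r}(\kappa r)^n}{m^N\sqrt{(2n)!}}.$$

The result follows from Lemma 2.5 and the inequality $\binom{2n}n\ge4^n/(2\sqrt n)$. □

## 6 Conclusions

On Hölder balls, the worst-case dependence of the error on $N$, $m$ and $r$ is a property of the features themselves. For every $p$, a better read-out or a different fixed partition can improve on $B_p$ by at most a constant factor in $r$. For bounded variation paths, the feature size obtained by optimising the Euler bound is asymptotically within a factor two of the smallest possible for features of this form.

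We have not determined the exact constant on the whole of $\mathcal K_1$. Theorem 5.1 places the possible saving in subintervals, for large $N$, between 1 and 2. Theorem 5.4 identifies it only for time-augmented paths with slope tending to zero.

For $p>1$ our equations have state dimension growing linearly in $N$, and we do not know whether a fixed dimension suffices. Finally, all our bounds concern the worst case. They do not exclude larger gains for typical paths from a given distribution, for partitions chosen from the path by other rules, or for other kinds of features.
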